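# Entropy Bounds using Fractionally Covering MAP Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study upper bounds on the entropy of structured models that can be evaluated with a maximum a-posteriori (MAP) solver. Maji, Hazan and Jaakkola proved such a bound using a full Gumbel perturbation on every variable, and asked whether overlapping perturbations can be discounted by covering numbers. We answer this question. Multiplying the Gumbel variables by fractional weights fails, but taking the corresponding convolution powers of the Gumbel law gives a valid bound for every fractional cover. The resulting noise variances are optimal. More generally, every Shearer-type entropy inequality on the feasible set yields a MAP perturbation bound. The proof rests on an exact extension of Gumbel max-stability to arbitrary weighted regions. Even for unary perturbations, there are models on which the new bound is asymptotically exact while the original one is too large by a polynomial factor.

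## 1 Introduction

Active annotation of images, parses and matchings requires a measure of the uncertainty left in a model. Entropy is the natural choice, but it is a sum over exponentially many labelings. Finding the best labeling is often much easier, so entropy bounds that need only a MAP solver are valuable.

Maji, Hazan and Jaakkola [16] gave a bound of this kind. Let the $\gamma_i(y_i)$ be independent zero-mean Gumbel variables, let $y^*$ maximize $\theta(y)+\sum_i\gamma_i(y_i)$, and let $p$ be the law of $y^*$. Their main theorem states that

$$H(p)\le E\Big[\sum_{i=1}^n\gamma_i(y_i^*)\Big].\tag{1}$$

The bound extends to overlapping regions of variables if every region receives a full Gumbel perturbation [11]. A variable is then charged once for each region that contains it. Classical entropy bounds avoid this overcounting through fractional covers, and the conclusion of [16] asks for a MAP perturbation analogue.

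We prove such an analogue. A region of weight $c_\alpha$ receives noise whose law is the $c_\alpha$-th convolution power of the Gumbel law. The resulting bound holds whenever $H(q)\le\sum_\alpha c_\alpha H(q_\alpha)$ for all distributions $q$ on the feasible labelings. The bounds of [16, 11] are the cases with weights in $\{0,1\}$. Lowering the weight of any non-constant region, while keeping this inequality, makes the bound strictly tighter for the same distribution. Hard constraints can permit small weights on single variables, so the improvement also applies to solvers that accept only unary perturbations.

After discussing earlier work, we set up the weights and the noise. We then prove the entropy bound and show that its covering condition is necessary. We end with examples that quantify the improvement.

## 2 Previous work

Perturb-max models were introduced in [18] and developed in [19]. Hazan and Jaakkola [10] bounded the log-partition function by the expected maximum under full Gumbel perturbations of any covering family of regions. A related bound for counting with logistic weights appears in [3]. The entropy bounds of [16, 11] follow from [10] by conjugate duality. We reuse that duality step. The argument of [10] eliminates one region at a time by max-stability, which is unavailable for fractional weights.

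Balog et al. [2] obtained further bounds on the partition function from exponential moments of the perturbed maximum. They also related the gap in (1) to the gap in the bound of [10], and gave an entropy lower bound from averaged unary noise. We obtain their upper bounds on the partition function as consequences of a stochastic domination, and we strengthen their entropy lower bound.

Shearer's inequality [9] and its fractional form [15] bound an entropy by the entropies of marginals. On general sets, such inequalities are dual to Brascamp–Lieb inequalities [7]. They were used for variational inference in [12], where the computation runs over local beliefs and does not use a MAP solver.

The noise distribution we use is known. Up to centering it is the Sum-of-Gamma distribution of Niepert, Minervini and Franceschi [17], who chose its parameter so that the total perturbation of each labeling is Gumbel. Our results show that their choice gives a *lower* bound on the entropy. Our proof uses the self-decomposability of the Gumbel law (see [6]) in the integral form of Jurek and Vervaat [13]. It is in the spirit of stochastic proofs of entropy inequalities such as [14], and the scaling in Lemma 1(a) resembles the invariance behind Ruelle's cascades [4].

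## 3 Fractional perturbation framework

Let $D\subseteq Y=Y_1\times\cdots\times Y_n$ be a finite nonempty set of feasible labelings. A potential is a function $\theta:D\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. Write $Z(\theta)=\sum_y e^{\theta(y)}$ and $\langle q,\theta\rangle=\sum_yq(y)\theta(y)$. Every distribution $q$ on $D$ satisfies the Gibbs inequality

$$H(q)+\langle q,\theta\rangle\le\log Z(\theta).\tag{2}$$

Fix a family of regions $\alpha\subseteq\{1,\dots,n\}$ with weights $c_\alpha\ge0$, and set $C=\sum_\alpha c_\alpha$. Let $q_\alpha$ be the marginal of $q$ on $Y_\alpha=\prod_{i\in\alpha}Y_i$, and define

$$\Delta_c(q)=\sum_\alpha c_\alpha H(q_\alpha)-H(q).$$

We call $c$ *admissible* if $\Delta_c(q)\ge0$ for every distribution $q$ on $D$. We call $c$ a *fractional cover* if $\sum_{\alpha\ni i}c_\alpha\ge1$ for every $i$. Shearer's inequality [9, 15] states that every fractional cover is admissible. When $D\ne Y$, much smaller weights may be admissible.

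We call $c$ *separating* if any two labelings in $D$ differ on a region of positive weight. Admissible weights are separating, as one sees by taking $q$ uniform on two labelings.

For $b\ge0$, let $\mathcal G(b)$ be the law of

$$\sum_{k=1}^\infty\frac{g_k-b}{k},\qquad g_k\ \text{i.i.d. Gamma with shape } b \text{ and scale }1.$$

It has mean zero and variance $b\pi^2/6$, and $\mathcal G(b)*\mathcal G(b')=\mathcal G(b+b')$. For $b>0$ it has a density and is unbounded above. Its moment generating function is $e^{b\psi(\lambda)}$ for $\operatorname{Re}\lambda<1$, where

$$\psi(\lambda)=\sum_{k\ge1}\Big(-\log\Big(1-\frac\lambda k\Big)-\frac\lambda k\Big)=\log\Gamma(1-\lambda)-\kappa\lambda=\int_0^\infty\frac{e^{\lambda x}-1-\lambda x}{x(e^x-1)}\,dx\tag{3}$$

and $\kappa$ is Euler's constant. The last two expressions come from the Weierstrass product and from Frullani's integral. In particular, $\mathcal G(1)$ is the zero-mean Gumbel law.

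The *fractional perturbation* with weights $c$ consists of independent variables $\gamma_\alpha(a)\sim\mathcal G(c_\alpha)$, one for each region $\alpha$ and each $a\in Y_\alpha$. We write

$$\gamma(y)=\sum_\alpha\gamma_\alpha(y_\alpha),\qquad M(\theta)=\max_{y\in D}\{\theta(y)+\gamma(y)\},\qquad W_c(\theta)=E[M(\theta)].$$

For separating weights the maximizer $y^*$ is almost surely unique. Its law is the *perturb-max model* of $\theta$.

## 4 Fractional MAP perturbations

Our main result turns each admissible entropy inequality into a MAP perturbation bound.

**Theorem 1** *Let $c$ be admissible, for example any fractional cover. For every potential $\theta$, the perturb-max model $p$ satisfies*

$$H(p)\le E\Big[\sum_\alpha\gamma_\alpha(y^*_\alpha)\Big].\tag{4}$$

*More generally, for all separating weights,*

$$\min_q\Delta_c(q)\ \le\ E\Big[\sum_\alpha\gamma_\alpha(y^*_\alpha)\Big]-H(p)\ \le\ \max_q\Delta_c(q),\tag{5}$$

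*where $q$ ranges over the distributions on $D$.*

We derive it from an identity for the perturbed maximum. For a single region of weight one that contains all the variables, $\Delta_c$ vanishes and the identity is Gumbel max-stability.

**Theorem 2** *For any weights $c\ge0$ and any potential $\theta$, one can construct on one probability space the fractional perturbation $\gamma$, a variable $G\sim\mathcal G(C)$, and a right-continuous process $(q^t)_{t\ge0}$ of distributions on $D$ with $q^0\propto e^\theta$, such that almost surely*

$$M(\theta)=\log Z(\theta)+G+\int_0^\infty e^{-t}\,\Delta_c(q^t)\,dt.\tag{6}$$

The idea is to add the noise gradually while cooling the Gibbs distribution to zero temperature. Cooling lowers the free energy at a rate proportional to $H(q^t)$. With the right jump measure, the noise on region $\alpha$ raises it at a rate proportional to $c_\alpha H(q^t_\alpha)$. On $(0,\infty)$ define

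$$\mu(ds)=\frac{e^s}{(e^s-1)^2}\,ds,\qquad\text{so that}\qquad\mu\big((s,\infty)\big)=\frac1{e^s-1}\quad\text{and}\quad\int s^2\mu(ds)<\infty.$$

Set $\ell(x,s)=\log(1+x(e^s-1))$, and note that $xs\le\ell(x,s)\le s$ for $x\in[0,1]$. For real $z$, set $K(z)=\int(e^{izs}-1-izs)\,\mu(ds)$.

**Lemma 1** *Let $x\in(0,1]$ and $z\in\mathbb R$.*

*(a) The image of $\mu$ under $s\mapsto\ell(x,s)$ is $x\mu$.*

*(b) $\int(\ell(x,s)-xs)\,\mu(ds)=-x\log x$.*

*(c) $\int_0^\infty K(ze^{-t})\,dt=\psi(iz)$.*

**Proof:** We have $\ell(x,s)>u$ exactly when $e^s-1>(e^u-1)/x$. This set has measure $x/(e^u-1)$, which proves (a).

By (a), for $\varepsilon>0$,

$$\int_\varepsilon^\infty(\ell(x,s)-xs)\,\mu(ds)=x\int_{\ell(x,\varepsilon)}^{\varepsilon}s\,\mu(ds).$$

Near zero, $s\,\mu(ds)=(1+o(1))\,ds/s$ and $\ell(x,\varepsilon)/\varepsilon\to x$. So the right side tends to $-x\log x$ as $\varepsilon\to0$, and monotone convergence gives (b).

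For (c), fix $s$ and substitute $u=se^{-t}$. Fubini's theorem applies because $\int s^2\mu(ds)<\infty$, and gives

$$\int_0^\infty K(ze^{-t})\,dt=\int_0^\infty(e^{izu}-1-izu)\,\mu\big((u,\infty)\big)\,\frac{du}u.$$

This equals $\psi(iz)$ by (3). □

**Proof of Theorem 2:** Discard the labelings with $\theta(y)=-\infty$ and the regions of weight zero.

*The noise.* Let $N_{\alpha,a}$ be independent Poisson random measures on $(0,\infty)^2$ with intensities $c_\alpha\,dt\,\mu(ds)$, and let $\tilde N_{\alpha,a}$ be the compensated measures. Define

$$\gamma^T_\alpha(a)=\int_0^T\!\!\int e^{-t}s\ \tilde N_{\alpha,a}(dt,ds).$$

These martingales are independent and bounded in $L^2$, so they converge almost surely to independent limits $\gamma_\alpha(a)$. Each limit has characteristic function $\exp(c_\alpha\int_0^\infty K(ze^{-t})\,dt)$. By Lemma 1(c), $\gamma_\alpha(a)\sim\mathcal G(c_\alpha)$.

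*The free energy.* Set

$$\phi_t(y)=\theta(y)+\sum_\alpha\gamma^t_\alpha(y_\alpha),\qquad F(t,\phi)=e^{-t}\log\sum_y\exp(e^t\phi(y)),\qquad q^t\propto\exp(e^t\phi_t).$$

Then $F(0,\phi_0)=\log Z(\theta)$. Since $0\le F(t,\phi)-\max_y\phi(y)\le e^{-t}\log|D|$, we also have $F(t,\phi_t)\to M(\theta)$ almost surely. At the point $(t,\phi_t)$,

$$\nabla_\phi F=q^t,\qquad\partial_tF=\langle q^t,\phi_t\rangle-F=-e^{-t}H(q^t).$$

A point $(t,s)$ of $N_{\alpha,a}$ adds $e^{-t}s$ to $\phi(y)$ for every $y$ with $y_\alpha=a$. It therefore increases $F$ by $e^{-t}\ell(q^{t-}_\alpha(a),s)$.

The function $F$ is smooth, and its first two derivatives in $\phi$ are bounded on bounded time intervals. Itô's formula for compensated Poisson integrals [1, Section 4.4] gives

$$\begin{aligned}F(T,\phi_T)={}&\log Z(\theta)+G_T-\int_0^Te^{-t}H(q^t)\,dt\\&+\sum_{\alpha,a}c_\alpha\int_0^Te^{-t}\int\big(\ell(q^t_\alpha(a),s)-q^t_\alpha(a)\,s\big)\,\mu(ds)\,dt,\end{aligned}$$

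where

$$G_T=\sum_{\alpha,a}\int_0^T\!\!\int e^{-t}\,\ell(q_\alpha^{t-}(a),s)\ \tilde N_{\alpha,a}(dt,ds).$$

Terms with $q^t_\alpha(a)=0$ vanish. By Lemma 1(b), the integrals against $\mu$ sum over $a$ to $H(q^t_\alpha)$. Hence

$$F(T,\phi_T)=\log Z(\theta)+G_T+\int_0^Te^{-t}\Delta_c(q^t)\,dt.$$

Because $0\le\ell(x,s)\le s$, the martingale $G_T$ is bounded in $L^2$ and converges almost surely to some $G$. The function $\Delta_c$ is bounded, so letting $T\to\infty$ gives (6).

*The law of $G$.* Apply Itô's formula to $e^{izG_T}$. The stochastic integral has mean zero, since its integrand is bounded in modulus by $|z|e^{-t}s$. The drift is $e^{izG_t}$ times

$$\sum_{\alpha,a}c_\alpha\int\Big(e^{ize^{-t}\ell(q^t_\alpha(a),s)}-1-ize^{-t}\ell(q^t_\alpha(a),s)\Big)\mu(ds)=\sum_{\alpha,a}c_\alpha\,q^t_\alpha(a)\,K(ze^{-t})=C\,K(ze^{-t}),$$

where the first equality is Lemma 1(a). This factor is deterministic. So $f(T)=E[e^{izG_T}]$ solves

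$$f(T)=1+C\int_0^Tf(t)K(ze^{-t})\,dt,$$

and therefore $f(T)=\exp(C\int_0^TK(ze^{-t})\,dt)$. By Lemma 1(c) this tends to $e^{C\psi(iz)}$, so $G\sim\mathcal G(C)$. □

**Proof of Theorem 1:** Let $\delta_-$ and $\delta_+$ be the minimum and maximum of $\Delta_c$. Taking expectations in (6) shows that every potential $\theta'$ satisfies

$$\log Z(\theta')+\delta_-\le W_c(\theta')\le\log Z(\theta')+\delta_+.$$

Together with (2), this gives

$$E[\gamma(y^*)]=W_c(\theta)-\langle p,\theta\rangle\ge\log Z(\theta)-\langle p,\theta\rangle+\delta_-\ge H(p)+\delta_-.$$

For the other direction, $\gamma(y^*)\le M(\log p)-\log p(y^*)$. Taking expectations and using $Z(\log p)=1$ gives $E[\gamma(y^*)]\le\delta_++H(p)$. This proves (5). For admissible weights $\delta_-\ge0$, which gives (4). □

Changing the noise changes the perturb-max model of a given potential. To compare different weights on the *same* distribution $p$, define

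$$U_c(p)=\inf_{\theta\in\mathbb R^D}\{W_c(\theta)-\langle p,\theta\rangle\}.$$

Part (a) of the next corollary is the standard conjugacy of discrete choice theory (see [8]), included for completeness.

**Corollary 1** *Let $c$ be separating and let $p$ be any distribution on $D$.*

*(a) The distribution $p$ is the perturb-max model of some potential, and $U_c(p)=E[\gamma(y^*)]$ for each such potential. Moreover $U_c(p)\ge E[\gamma(\hat y)]$ for every coupling of $\gamma$ with a labeling $\hat y\sim p$.*

*(b) Let $c$ be admissible. Let $c'\ge c$, with $c'_\alpha>c_\alpha$ for some region with $H(p_\alpha)>0$. If $p$ is the perturb-max model of $\theta$ under the weights $c'$, then*

$$H(p)\le U_c(p)\le W_c(\theta)-\langle p,\theta\rangle<U_{c'}(p).\tag{7}$$

*(c) For admissible $c$, the function $U_c$ is an uncertainty measure in the sense of [16]. It is nonnegative, it vanishes exactly on point masses, and for $D=Y$ it is maximal at the uniform distribution.*

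**Proof:** (a) Sending $\theta$ to $-\infty$ off the support of $p$ can only decrease the objective, so we may restrict to that support. The objective is unchanged by adding a constant to $\theta$. By Jensen's inequality it is at least

$$\max\theta-\langle p,\theta\rangle\ge(\min p)(\max\theta-\min\theta).$$

Hence it has a minimizer. Since $y^*$ is almost surely unique, the convex function $W_c$ is differentiable and its gradient is the law of $y^*$. The minimizers are therefore exactly the potentials with perturb-max model $p$, and at these the objective equals $E[\gamma(y^*)]$. For a coupling, take expectations in $\gamma(\hat y)\le M(\theta)-\theta(\hat y)$.

(b) The first inequality follows from (a) and Theorem 1, and the second from the definition of $U_c$. By (a) it remains to show that $W_c(\theta)<W_{c'}(\theta)$. Write the perturbation with weights $c'$ as $\gamma+\zeta$, where $\zeta$ is independent of $\gamma$ and has weights $c'-c$. Let $y^*$ maximize $\theta+\gamma$. Then

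$$\max_y\{\theta(y)+\gamma(y)+\zeta(y)\}\ge M(\theta)+\zeta(y^*),$$

and the right side has mean $W_c(\theta)$. Given $\gamma$, some $y$ of finite potential has $y_\alpha\ne y_\alpha^*$. The variable $\zeta_\alpha(y_\alpha)$ is unbounded above and independent of the others, so the inequality is strict with positive probability.

(c) We have $U_c\ge H$, and $U_c=0$ on point masses because the noise is centered. As an infimum of affine functions, $U_c$ is concave. For $D=Y$ it is invariant under permuting the labels of each variable, and averaging any $p$ over these permutations gives the uniform distribution. □

When $c'$ has entries in $\{0,1\}$, the last term of (7) is the bound of [16, 11]. The third term is then a strictly smaller bound for their own model. It has an unbiased estimator that uses two MAP calls: one with fractional noise for $W_c(\theta)$, and one with Gumbel noise for $\langle p,\theta\rangle$.

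Theorem 1 also gives lower bounds. If $c$ is separating and $C\le1$, then $\Delta_c\le0$ and so $U_c(p)\le H(p)$. With unary weights $1/n$ this is the noise of [17]. The conditional mean of one of $n$ independent $\mathcal G(1/n)$ variables, given their sum, is a Gumbel variable divided by $n$. By Jensen's inequality, $U_c(p)$ is therefore at least the averaged-unary lower bound of [2] for the same $p$.

The identity (6) controls the whole law of the maximum. At this level, admissibility is necessary on every feasible set.

**Corollary 2** *Let $G\sim\mathcal G(C)$. The weights $c$ are admissible if and only if*

$$P\big(M(\theta)\le\log Z(\theta)+u\big)\le P(G\le u)\quad\text{for every potential }\theta\text{ and every }u\in\mathbb R.\tag{8}$$

**Proof:** If $c$ is admissible, (8) follows from (6). Conversely, suppose that $\Delta_c(q)<0$ for some $q$, and put $S=\sum_\alpha c_\alpha H(q_\alpha)$. Let $\theta(y)=\sum_\alpha c_\alpha\log q_\alpha(y_\alpha)$ on the support of $q$, and $\theta=-\infty$ elsewhere. By (2), $\log Z(\theta)\ge H(q)-S>0$.

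Set $R=\sum_{\alpha,a}q_\alpha(a)\gamma_\alpha(a)$. For $\lambda>0$, let $E_\lambda$ denote expectation under the law tilted by $e^{-\lambda R}$. Under this law, $\gamma_\alpha(a)$ has mean $c_\alpha\psi'(-\lambda q_\alpha(a))$ and variance $c_\alpha\psi''(-\lambda q_\alpha(a))$. Stirling's expansions give, as $x\to\infty$,

$$\psi(-x)=x\log x+(\kappa-1)x+o(x),\qquad\psi'(-x)=-\log x-\kappa+o(1),\qquad\psi''(-x)=o(1).$$

So whenever $q_\alpha(a)>0$,

$$E_\lambda\big|\gamma_\alpha(a)+c_\alpha(\log q_\alpha(a)+\log\lambda+\kappa)\big|\to0\qquad(\lambda\to\infty).$$

It follows that $E_\lambda[M(\theta)]=-C(\log\lambda+\kappa)+o(1)$ and $E_\lambda[R-M(\theta)]=S+o(1)$. Also

$$\log E[e^{-\lambda R}]=\sum_{\alpha,a}c_\alpha\psi(-\lambda q_\alpha(a))=C\psi(-\lambda)-\lambda S+o(\lambda).$$

By Jensen's inequality,

$$\log E[e^{-\lambda M(\theta)}]\ge\log E[e^{-\lambda R}]+\lambda E_\lambda[R-M(\theta)]=C\psi(-\lambda)+o(\lambda).$$

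If (8) held, the left side would be at most $C\psi(-\lambda)-\lambda\log Z(\theta)$. This is a contradiction for large $\lambda$. □

Thus a single MAP call gives an upper confidence bound on $\log Z$. For unary weights equal to one, taking exponential moments in (8) recovers the Fréchet and Weibull upper bounds of [2].

We next show that on the full product space no other choice of independent, atomless noise can improve the covering condition, and that simply rescaling Gumbel variables does not work.

**Theorem 3** *Let $D=Y$ with all $|Y_i|\ge2$, and let every variable belong to some region. Let the $\xi_\alpha(a)$ be independent, with an atomless zero-mean law of finite variance $\sigma_\alpha^2$ that depends only on $\alpha$. Suppose that for every potential, the maximizer $y^*$ of $\theta(y)+\sum_\alpha\xi_\alpha(y_\alpha)$ has entropy at most $E[\sum_\alpha\xi_\alpha(y_\alpha^*)]$.*

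*(a) The numbers $6\sigma_\alpha^2/\pi^2$ form a fractional cover.*

*(b) If each $\xi_\alpha(a)$ is $b_\alpha>0$ times a zero-mean Gumbel variable, then every variable belongs to a region with $b_\alpha\ge1$.*

**Proof:** Fix $i$, and take $y,y'$ that differ only in coordinate $i$. The variable

$$X=\sum_{\alpha\ni i}\big(\xi_\alpha(y'_\alpha)-\xi_\alpha(y_\alpha)\big)$$

is symmetric and atomless. Set $\theta(y)=t$, $\theta(y')=0$, and $\theta=-\infty$ elsewhere. (If the hypothesis is assumed only for finite potentials, it extends to this one by dominated convergence.) Then $y^*=y'$ exactly when $X>t$. Since the perturbation of $y$ has mean zero, the hypothesis reads

$$h(P(X>t))\le E[X\,1\{X>t\}],$$

where $h$ is the binary entropy.

Given $x\ge0$, choose $t$ so that $P(X>t)$ equals $u=1/(1+e^x)$. Then

$$E[(X-x)_+]\ge E[(X-x)1\{X>t\}]\ge h(u)-xu=\log(1+e^{-x}).$$

By symmetry,

$$2\sum_{\alpha\ni i}\sigma_\alpha^2=E[X^2]=4\int_0^\infty E[(X-x)_+]\,dx\ge4\int_0^\infty\log(1+e^{-x})\,dx=\frac{\pi^2}3,$$

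which proves (a). Similarly, $E[e^X]\ge\int_0^\infty e^xE[(X-x)_+]\,dx=\infty$. In case (b), if all regions containing $i$ had $b_\alpha<1$, then $E[e^X]$ would be finite by (3). □

Theorems 1 and 3 together settle the question of [16]. Within this class of perturbations, the variance profiles for which the entropy bound can hold are exactly the fractional covers multiplied by $\pi^2/6$.

## 5 Comparison with Gumbel perturbations

### 5.1 Overlapping regions

On a periodic square grid, each pixel lies in four edges. The bound of [11] for the family of all edges gives each edge a full Gumbel perturbation. Theorem 1 allows $\mathcal G(1/4)$ instead, and by (7) this is strictly tighter for every distribution that is not a point mass.

One could also reduce the noise by discarding redundant regions, but this does not recover the gain in general. Consider the standard integrality gap instance for set cover. There are $n=2^d-1$ binary variables indexed by the nonzero $v\in\mathbb F_2^d$, and one region $\{v:u\cdot v=1\}$ for each $u\ne0$. The weights $2^{1-d}$ form a fractional cover with $C<2$. Any covering subfamily has at least $d$ regions, because its vectors $u$ must span $\mathbb F_2^d$.

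Let $p$ be uniform on the two constant labelings. For weights of total $C>0$, Corollary 1(a) gives $U_c(p)=\frac12E|X-X'|$ with $X,X'$ independent and of law $\mathcal G(C)$. For the fractional cover this is at most $\pi/\sqrt6$, by the Cauchy–Schwarz inequality. For every covering subfamily with full Gumbel noise it is $\Omega(\sqrt{\log n})$, by the central limit theorem.

### 5.2 Unary perturbations

Matchings are an application proposed in [16]. Let $D$ be the set of permutations of $n\ge2$ items, and put $b_n=\log(n!)/(n\log n)<1$. Bristiel and Caputo [5, Corollary 1.14] proved that the permanent of a nonnegative matrix is at most the product of the $\ell_{1/b_n}$ norms of its rows. For a distribution $q$ on $D$, the matrix with entries $q_i(j)^{b_n}$ therefore has permanent at most one. By (2),

$$H(q)\le b_n\sum_iH(q_i).$$

So the unary weights $b_n$ are admissible, and (7) strictly improves (1) for every non-deterministic matching model, using the same solver.

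On other feasible sets the improvement is polynomial. This remains true even if (1) is allowed to perturb only the best separating subset of the variables. Write $1_I$ for the unary weights that equal one on $I$ and zero elsewhere.

**Theorem 4** *For every $r\ge3$ there are a feasible set $D$ on $n=2r^2$ variables and admissible unary weights $c$ such that the uniform distribution $p$ on $D$ satisfies, as $r\to\infty$,*

$$H(p)\le U_c(p)\le(1+o(1))\,H(p),\qquad\min_{I:\ 1_I\text{ separating}}U_{1_I}(p)=\Omega\Big(\frac{n^{1/4}}{\log n}\Big)H(p).$$

**Proof:** Arrange the variables in $2r$ rows and $r$ columns. A labeling is specified by a bit $\beta$ and a vector $w\in\{0,1,\dots,r\}^{2r}$ with exactly $r$ nonzero entries, through

$$y_{jl}=\big(w_j,\ \beta\,1\{l=w_j\}\big).$$

Then $|D|=2\binom{2r}{r}r^r$, so $H(p)=r\log r+O(r)$. Give every variable the weight $1/r$, so that $C=2r$.

*Admissibility.* Take any distribution on $D$. Since $y_{jl}$ determines $w_j$, we have $H(y_{jl})\ge H(w_j)+H(y_{jl}\mid w)$. Given $w$, exactly $r$ variables reveal $\beta$ and the others are constant. Hence

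$$\sum_{j,l}H(y_{jl})\ge r\sum_jH(w_j)+rH(\beta\mid w)\ge rH(y).$$

*Upper bound.* For $0<\lambda<1$, bound the maximum by a sum of exponentials and apply Jensen's inequality:

$$U_c(p)\le W_c(0)\le\frac{\log|D|+2r\,\psi(\lambda)}\lambda.$$

Since $\Gamma(2-\lambda)\le1$, we have $\psi(\lambda)\le-\log(1-\lambda)$. The choice $\lambda=1-1/\log r$ gives $U_c(p)\le(1+O(\log\log r/\log r))\,H(p)$.

*Lower bound.* Let $1_I$ be separating. Suppose that $r$ rows each contained a variable outside $I$. Choosing $w$ to point at these variables would give two labelings, with $\beta=0$ and $\beta=1$, that agree on $I$. So more than $r$ rows lie entirely in $I$. Call these rows full.

We couple a labeling $\hat y$ with the Gumbel noise on $I$. Choose $\beta$ and the set $J$ of $r$ nonzero rows uniformly and independently of the noise. For each full row $j\in J$, let $w_j$ maximize

$$S_j(k)=\sum_{l=1}^r\gamma_{jl}\big(k,\ \beta\,1\{l=k\}\big),\qquad k=1,\dots,r.$$

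For the other rows in $J$, choose $w_j\in\{1,\dots,r\}$ uniformly and independently of everything else. Given $(\beta,J)$, the sums $S_j(k)$ are i.i.d. with law $\mathcal G(r)$, so $\hat y\sim p$.

On average at least $r/2$ full rows lie in $J$. Each of them contributes to $E[\gamma(\hat y)]$ the amount

$$E\big[\max_kS_j(k)\big]\ge\tfrac12E|S_j(1)-S_j(2)|=\Omega(\sqrt r),$$

by the central limit theorem. All other rows contribute zero. By Corollary 1(a), $U_{1_I}(p)=\Omega(r^{3/2})$ uniformly in $I$. Dividing by $H(p)$ completes the proof. □

## 6 Conclusion and future work

Covering numbers can compensate for overlapping MAP perturbations, provided that they act as convolution powers of the Gumbel law. On product spaces the fractional covering condition is necessary and sufficient. On constrained spaces every admissible entropy inequality gives a bound, and the gain over full Gumbel noise can be polynomial even for unary perturbations.

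The best weights depend on the model. Unary Gumbel noise is already exact for independent variables [16], and we have not studied how to choose weights in practice. Perturbations of larger regions require a solver for the corresponding potentials and may destroy super-modularity, so a version adapted to graph-cuts would be useful. Finally, on a general feasible set we have shown that admissibility characterizes the distributional bound (8). We leave open which weaker condition characterizes the bound (4) in expectation.
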